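# Locating Effects After Power Has Decayed: A Cube Law for Planning Bounds in Paired Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down testing descends a tree of nested groups to find the sites where a treatment had an effect. Bowers, Kim and Chen (2026) base its family-wise error control on randomization and on a planning effect size that bounds power from above. We ask how deep any procedure can go with these two resources, reading the second as a bound on site-average effects.

We study pair-randomized experiments with $K\to\infty$ sites, and measure power at a benchmark with normal noise and the same small effect everywhere. Let $Z$ be the expected $z$-statistic of the pooled test. With randomization alone, an affected site can be named with probability tending to one only while $K$ is at most of order $Z^2\log Z$. We find the exact limiting probability.

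Now suppose that no site's average effect exceeds $C\ge2$ times the benchmark effect in absolute value. At a fixed level $\alpha<1/2$, the critical number of sites rises to $Z^{2+2/(r^*-1)+o(1)}$, where $r^*\ge4$ is an integer and

$$r^*\sim\frac{\big(C\log(1/\alpha)\big)^3}{2\pi^2}\qquad(C\to\infty).$$

The impossibility half holds for all site sizes. The matching procedure is randomized and requires at least $K$, and at most polynomially many, pairs per site.

## 1 How far down the tree can an effect be found?

Suppose a program helps every participant a little, and the pooled test has expected $z$-statistic $Z=10$. A policy maker asks for one site where the program is known to have made a difference. With 100 equal sites, each site's statistic has mean 1. With 2,500 sites it has mean 0.2, and a one-sided 5% test has power 0.07. In general the evidence within a site fades once the number of sites passes $Z^2$.

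Bowers, Kim and Chen (2026) turn this decay into a tool. They test from the root of the administrative tree downward, and weak tests seldom let the search reach a true null. From a planning effect size they compute an *error load*, which sets the testing level at each depth. Their correction notice leaves the advantage of the method over bottom-up testing unresolved. Behind that comparison lies a more basic question: how much can an upper bound on effects add to what randomization already allows?

We give three answers. All concern paired designs, with power measured at a normal benchmark with a constant effect.

First, we find the best limiting chance of naming an affected site when no bound is available. It exceeds what the error-load argument can deliver, but it falls to $\alpha$ once $K$ is much larger than $Z^2\log Z$ (Theorem 1).

Second, for large sites we find the best limiting chance when site-average effects are bounded (Theorem 2). A bound within any fixed multiple of the benchmark effect lets a procedure work at polynomially wider levels of the tree.

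Third, and this is our main result, we determine the size of that gain (Theorem 3 and Corollary 1). In a regular tree, depth is proportional to $\log K$. For large $C$, a bound $C$ times the benchmark effect lengthens the attainable depth by a fraction asymptotic to

$$\frac{2\pi^2}{\big(C\log(1/\alpha)\big)^3}.$$

No procedure does better.

Two lines of research border this question. One constructs procedures with strong error control, either on trees (Meinshausen 2008; Goeman and Finos 2012) or by optimizing power against specified alternatives (Rosset et al. 2022; Dubey and Huo 2026). The other bounds the share of true nulls (Genovese and Wasserman 2004; Carpentier and Verzelen 2019). Closest to us, Kline and Walters (2019) use moments across many small experiments to bound the probability that a particular one is null. Brennan, Vinayak and Jamieson (2020) show that a constant share of normal means of size $\delta$ can be estimated from order $\delta^{-4}$ observations, and no fewer.

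These moment methods assume that a site's parameters determine its sampling distribution. Randomization does not give this. Effects that vary within a site lower the variance of its estimate by an unidentified amount (Neyman 1923; Imai 2008). That unknown variance is the source of the cube law.

Section 2 sets up the problem and treats randomization alone. Section 3 adds the planning bound. Sections 4 and 5 discuss scope and implications, and the Supplement contains the proofs.

## 2 Testing to Detect Effects in Weakly Powered Sites

### 2.1 The design and two conditions

Fix a level of the tree and call its $K$ nodes *sites*. Each site holds $N$ pairs of units with fixed potential outcomes. Independent fair signs $\sigma_{ij}$ choose the treated unit in each pair. The treated-minus-control difference is

$$D_{ij}=\tau_{ij}+\sigma_{ij}g_{ij}.$$

Here $\tau_{ij}$ is the mean of the two units' effects, and $g_{ij}$ is the gap between their average potential outcomes. Write $X_i=N^{-1/2}\sum_jD_{ij}$.

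The hypothesis $H_i$ says that no unit in site $i$ has an effect. A *procedure* is any rule, possibly randomized, that uses all the data to reject some of the $H_i$. It may also reject every ancestor of a rejected site without further risk of error.

**Condition 1 (Strong control).** For every permitted set of potential outcomes, the probability over the randomization of rejecting any true $H_i$ is at most $\alpha$. This probability is the family-wise error rate (FWER).

**Condition 2 (Planning bound).** The permitted potential outcomes are those with $|N^{-1}\sum_j\tau_{ij}|\le\bar\tau$ at every site, for a known $\bar\tau$.

Condition 2 is our formalization of the requirement that the planning effect not understate the truth. It places no limit on individual effects.

We measure power at a *benchmark*. Each unit has potential outcomes $\xi-\tau/2$ and $\xi+\tau/2$, where $\tau>0$ and the $\xi$ are independent $N(0,1/2)$. Then $X_i\sim N(\delta,1)$, where

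$$\delta=\tau\sqrt N,\qquad Z=\delta\sqrt K,\qquad C=\bar\tau/\tau .$$

A procedure's *detection probability* is its chance of rejecting at least one site in the benchmark. Let $\Pi_C$ be the supremum of this probability under Conditions 1 and 2. Let $\Pi_\infty$ be the supremum under Condition 1 when all potential outcomes are permitted. Write $\bar\Phi=1-\Phi$.

### 2.2 What the error load can deliver

The error-load argument bounds each site's chance of false rejection and adds the bounds. The Neyman–Pearson lemma limits any such argument.

**Proposition 1 (Per-site budgets).** *Suppose that, when the effect is removed from site $i$ alone in the benchmark, a procedure rejects $H_i$ with probability at most $a_i$, where $\sum_ia_i\le\alpha$. Then its expected number of detections in the benchmark is at most*

$$K\bar\Phi\big(\bar\Phi^{-1}(\alpha/K)-\delta\big).$$

*This tends to $\alpha e^{c}$ if $K\to\infty$ and $\delta\sqrt{2\log K}\to c\in[0,\infty)$.*

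The bound is the yield of one-sided Bonferroni tests. It covers the static schedules of Bowers, Kim and Chen whenever their conditional-validity and conservative-power assumptions hold in these $K$ configurations. In their notation, take $a_i=\alpha_\ell\widehat{\mathrm{PP}}(i)$, so that $\sum_ia_i=\alpha_\ell G_\ell\le\alpha$. The planning effect has dropped out.

### 2.3 What randomization alone can deliver

**Theorem 1 (No planning bound).** *If $K\to\infty$ and $\delta\sqrt{2\log K}\to c\in[0,\infty)$, then for any site sizes $N$,*

$$\Pi_\infty\to\min\{1,\alpha e^{2c}\}.$$

The proof is in Section A. One factor $e^c$ comes from a surplus of very positive sites. The other comes from a shortage of very negative sites, which shows that nulls are scarce. The limit equals one exactly when $c\ge\frac12\log(1/\alpha)$, so the critical width is $K\sim16Z^2\log Z/\log^2(1/\alpha)$.

Both of our procedures end with the following step.

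**Lemma 1 (Drawing a site).** *Let a set of sites $S$ and a number $\hat\lambda$ be computed from the data, and let $\eta<\alpha$. Suppose that, with probability at least $1-\eta$, either $S$ is empty or its share of nulls is at most $\hat\lambda$. If $S$ is nonempty, draw a uniform site from $S$ and an independent uniform $W\in[0,1]$. Reject that site if $W\hat\lambda\le\alpha-\eta$. Then the FWER is at most $\alpha$.*

*Proof.* On the stated event, if $S$ contains a null, the error probability given the data is at most $\hat\lambda\cdot(\alpha-\eta)/\hat\lambda$. The complementary event adds at most $\eta$. ∎

## 3 Strong control with a planning bound

### 3.1 The share of nulls that can be hidden

Put $\bar\mu=\bar\tau\sqrt N=C\delta$. For intuition, think of a large site as reporting

$$X\sim N(\bar\mu x,\;1-\bar\mu^2w),\qquad(x,w)\in\mathcal S=[-1,1]\times[0,\infty).$$

The coordinate $x$ is the site's average effect as a fraction of the bound. The coordinate $w$ measures the variation of effects within the site. A null site sits at $(0,0)$ and a benchmark site at $(1/C,0)$.

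Define the *heat polynomials* $h_k$ by $\sum_kh_k(x,w)z^k/k!=e^{zx-z^2w/2}$. The $k$th Hermite polynomial $\mathrm{He}_k$ then satisfies

$$\mathbb E\,\mathrm{He}_k(X)=\bar\mu^kh_k(x,w).\tag{1}$$

So the average of $h_k$ over sites can be learned when $K\delta^{2k}$ is large. Let $\mathcal H_r$ be the span of $h_0,\dots,h_r$. If $u\in\mathcal H_r$ is nonnegative on $\mathcal S$ and $u(0,0)=1$, its average over sites bounds the share of nulls.

**Definition 1 (Hidden share).**

$$\lambda_r(C)=\inf\{u(1/C,0):\ u\in\mathcal H_r,\ u\ge0\text{ on }\mathcal S,\ u(0,0)=1\}.$$

The next theorem shows that this quantity governs the randomized experiment itself. Its error guarantee assumes neither normality nor bounded outcomes.

**Theorem 2 (Best detection probability).** *Fix $C>1$, an integer $r\ge1$ and $\beta>0$. Let $K\to\infty$ with $\delta=K^{-\beta}$.*

*(a) If $\beta>1/(2r+2)$, then $\limsup\Pi_C\le\min\{1,\alpha/\lambda_r(C)\}$ for any site sizes $N$.*

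*(b) If $\beta<1/(2r)$ and $K\le N\le K^{O(1)}$, then $\liminf\Pi_C\ge\min\{1,\alpha/\lambda_r(C)\}$.*

The proof is in Section B. For such site sizes, the two parts give the exact limit whenever $1/(2r+2)<\beta<1/(2r)$. By comparison, $\Pi_\infty\to\alpha$ for every $\beta>0$.

### 3.2 The cube law

If $w$ were known to be zero, the quadratic $(1-Cx)^2$ would drive the hidden share to zero at $r=2$. With $w$ unknown, the share falls very slowly.

**Theorem 3 (Cube law).** *As $r\to\infty$, uniformly in $C\ge2$,*

$$(1-o(1))\frac{(2\pi^2r)^{1/3}}{C+1}\ \le\ \log\frac1{\lambda_r(C)}\ \le\ (1+o(1))\frac{(2\pi^2r)^{1/3}}{C}.$$

*In addition, $\lambda_1(C)=\lambda_2(C)=\lambda_3(C)=1-1/C$ for every $C>1$.*

The proof is in Section C. The idea is that $u(x,0)$ equals the expected value of $u$ at the place and time where a Brownian motion started at $x$ leaves $(-1,1)$. Two nearby starting points are told apart mainly by very early exits. An exit at time $t$ carries a log likelihood ratio of about $1/(Ct)$. A polynomial of degree $r$ can shift weight to times as early as about $(2\pi^2r)^{-1/3}$, but no earlier.

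**Corollary 1 (Critical depth).** *Fix $C\ge2$ and $\alpha<1/2$, and let $r^*=\min\{r:\lambda_r(C)\le\alpha\}$. Then $4\le r^*<\infty$. Let $K\to\infty$ with $\delta=K^{-\beta}$, $\beta>0$.*

- *If $\beta<1/(2r^*)$ and $K\le N\le K^{O(1)}$, then $\Pi_C\to1$.*
- *If $\beta>1/(2r^*)$, then $\limsup\Pi_C<1$ for any site sizes.*

*Moreover, as $C\log(1/\alpha)\to\infty$,*

$$(1-o(1))\frac{C^3\log^3(1/\alpha)}{2\pi^2}\ \le\ r^*\ \le\ (1+o(1))\frac{(C+1)^3\log^3(1/\alpha)}{2\pi^2}.$$

Since $Z=K^{1/2-\beta}$, the boundary is $K=Z^{2+2/(r^*-1)}$. The planning bound therefore multiplies the attainable depth by $1+1/(r^*-1)$. Table 1 collects the results.

**Table 1.** Three regimes at the benchmark. Each row is subject to the assumptions of the cited results.

| Procedures | Limiting detection probability | Critical number of sites | Result |
|---|---|---|---|
| Per-site budgets | at most $\alpha e^c$ | $O(Z^2\log Z)$ | Prop. 1 |
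| All, without a bound | $\min\{1,\alpha e^{2c}\}$ | order $Z^2\log Z$ | Thm. 1 |
| All, with bound $C\tau$ | $\min\{1,\alpha/\lambda_r(C)\}$ | $Z^{2+2/(r^*-1)+o(1)}$ | Thm. 2, Cor. 1 |

### 3.3 An Example: A Bound Twice the True Effect

Take $C=2$ and $\alpha=0.05$. The pooled estimate shows that the average effect is half the bound, so at least about half of the sites are affected. One might hope to rule out the remaining nulls by checking that the sites look alike.

Suppose, however, that half of the sites are null and the others report $N(2\delta,1-2\delta^2)$. This mixture has mean $\delta$ and variance one, as the benchmark does. Variation within sites has cancelled the variation between them.

Theorem 3 shows that third moments do not help either. For $1/8<\beta<1/2$ and $K\le N\le K^{O(1)}$, Theorem 2 then gives $\Pi_2\to0.10$, against $\Pi_\infty\to0.05$. Reliable detection needs higher moments. At this level of $\alpha$, the number needed is asymptotic to about $1.36\,C^3$ as $C$ grows.

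## 4 Limitations

**Design and benchmark.** We treat equal sites made of pairs, and a constant benchmark effect. If null sites are added, the impossibility results still bound the chance of naming one of the $K$ affected sites, because the added data amount to auxiliary randomness. We do not determine the limits for other designs or effect patterns.

**Asymptotics.** The number of sites grows first, with $C$ and $\alpha$ fixed. We do not treat the boundary $\beta=1/(2r^*)$, and the formula for $r^*$ is not a numerical approximation for small $C$.

**The procedures.** Our procedures serve to show that the bounds are sharp. They name a randomly drawn site, largely on evidence from other sites, and we do not propose them for routine use. We also do not decide when pooled tests satisfy conditional validity. Theorems 1–3 do not use that property.

## 5 Discussion

Bowers, Kim and Chen propose that an upper bound on effects can be a resource for error control. In our setting it is one. It permits reliable detection at polynomially wider levels than any procedure valid under randomization alone, although per-site error budgets cannot collect the gain.

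The resource is also fragile. For large $C$, doubling the planning value divides the extra depth by about eight. An analyst who chooses a generous value in order to be safe gives up nearly all of that depth, whatever procedure is then used.

---

# Supplement

Throughout, $A$ denotes a positive constant that may change from line to line. In Section B it may depend on the fixed parameters, but not on $K$, $N$ or the potential outcomes. In Section C it is absolute.

## A Detection Without a Planning Bound

**Intuition.** A procedure that controls the FWER for every population also controls it on average over random populations. We draw populations that contain many null sites but whose data resemble the benchmark.

Given $(\tau_{ij},g_{ij})$, give the two units of the pair the potential outcomes

$$y(z)=\ell_{ij}\pm g_{ij}/2+(z-\tfrac12)\tau_{ij},\qquad z\in\{0,1\},$$

with independent $\ell_{ij}\sim N(0,1/4)$. The benchmark is the case $\tau_{ij}=\tau$, $g_{ij}\sim N(0,1)$. The observed outcomes are $\ell_{ij}\pm D_{ij}/2$.

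In each population below, the $g_{ij}$ are independent centered normals, possibly degenerate, given the site types and the effects. Hence $(\sigma,\ell)$ has a fixed law and is independent of $D$ and the types. We treat it as auxiliary randomness.

**Proof of Proposition 1.** The benchmark and its modification at site $i$ have likelihood ratio $e^{\delta X_i-\delta^2/2}$. By the Neyman–Pearson lemma, $H_i$ is rejected in the benchmark with probability at most $\bar\Phi(\bar\Phi^{-1}(a_i)-\delta)$. This function of $a_i$ is increasing and concave, so Jensen's inequality gives the bound. The limit follows from Mills' ratio and $\bar\Phi^{-1}(\alpha/K)\sim\sqrt{2\log K}$. ∎

**Proof of Theorem 1.** Put $t=\sqrt{2\log K}$, so that $K\bar\Phi(t)\to0$.

**Step 1: Hide null sites.** Let $Q=N(\tau\mathbf 1,I_N)$ and $P_0=N(0,I_N)$, and put $\lambda=e^{-\delta t-\delta^2/2}$. Since $dQ/dP_0=e^{\delta X-\delta^2/2}$, the measure $(\lambda P_0-Q)_+$ lives on $\{X<-t\}$. Its mass $\eta$ is at most $\bar\Phi(t)$.

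Independently at each site, with probability $\lambda$, set $\tau_{ij}=0$ and draw $g_{ij}\sim N(0,1)$. Label such a site null. Otherwise set $g_{ij}=0$ and draw $(\tau_{ij})_j$ from the normalization of $(Q-\lambda P_0)_+$.

The joint law of a site's label and data is within total variation $\eta$ of a second law. That law places $Q\wedge\lambda P_0$ on the null label and $(Q-\lambda P_0)_+$ on the other. Under it the data have law $Q$, and the conditional probability of the null label is $\min\{1,e^{-\delta(t+X)}\}$. This is at least $e^{-\delta(2t+\delta)}$ when $X\le t+\delta$.

Apply this to the rejected site of smallest index. A procedure that satisfies Condition 1 and has detection probability $p$ obeys

$$\alpha+K\bar\Phi(t)\ \ge\ e^{-\delta(2t+\delta)}\big(p-K\bar\Phi(t)\big).$$

Thus $\limsup\Pi_\infty\le\alpha e^{2c}$.

**Step 2: Count signs.** Take the $q=\lceil\log K\rceil$ sites with the largest $|X_i|$, breaking ties by index. Let $q_+$ and $q_-$ count the positive and negative ones. Let $S$ be the set of positive ones, and put $\hat\lambda=(q_-+q^{2/3})/q_+$.

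At a null site $X_i$ is symmetric. Given all the $|X_i|$, the signs of the nonzero null statistics are therefore independent and fair. By Chebyshev's inequality, the selected positive nulls outnumber the selected negative nulls by more than $q^{2/3}$ with probability at most $q^{-1/3}$. So Lemma 1 applies with $\eta=q^{-1/3}$ for large $K$.

In the benchmark, all selected $|X_i|$ equal $(1+o_P(1))t$. Given these magnitudes, the signs are independent, with odds $e^{-2\delta|X_i|}$ of being negative. Hence $\hat\lambda\to e^{-2c}$ in probability, and the detection probability tends to $\min\{1,\alpha e^{2c}\}$. ∎

**Remark 1 (Relationship to prior work).** Step 1 adapts the mixture decomposition behind the non-identifiability of a null share (Genovese and Wasserman 2004). The sign count in Step 2 is the device of Barber and Candès (2015).

## B Detection With a Planning Bound

**Intuition.** For part (a) we match $r$ moments with a population that obeys the bound exactly. For part (b) we estimate the same moments by products over distinct pairs, whose expectations under randomization are known exactly.

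### B.1 Heat polynomials and exit times

Let $B$ be a standard Brownian motion started at $x$, and let $T$ be its exit time from $(-1,1)$.

**Lemma 2 (Boundary values).** *For $u\in\mathcal H_r$ and $(x,w)\in\mathcal S$,*

$$u(x,w)=\mathbb E_x\,u(B_T,w+T).\tag{2}$$

*The boundary polynomials $P_\pm(t)=u(\pm1,t)$ have degree at most $\lfloor r/2\rfloor$. Every pair of polynomials of degree at most $m$ arises from exactly one $u\in\mathcal H_{2m+1}$.*

*Proof.* The generating function gives $u_w+\frac12u_{xx}=0$, so $u(B_t,w+t)$ is a martingale. Since $T$ has all moments, optional stopping gives (2). The degree of $h_k$ in $w$ is $\lfloor k/2\rfloor$. By (2), the map $u\mapsto(P_-,P_+)$ is injective. For $r=2m+1$ both spaces have dimension $2m+2$, so the map is bijective. ∎

It follows that $u\ge0$ on $\mathcal S$ exactly when $P_\pm\ge0$ on $[0,\infty)$. A nonzero such $u$ has $u(0,0)>0$.

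### B.2 Proof of Theorem 2(a)

Fix $0<\lambda<\lambda_r(C)$. If there is no such $\lambda$, the claim is trivial. Note that $\lambda<1$, since $u=1$ is allowed in Definition 1.

**Step 1: Match moments.** Define the linear functional

$$\mathcal Lu=\frac{u(1/C,0)-\lambda u(0,0)}{1-\lambda},$$

which satisfies $\mathcal L1=1$. We claim that $(\mathcal Lh_k)_{k=1}^r$ lies in the convex hull of $\{(h_k(x,w))_{k=1}^r:(x,w)\in\mathcal S\}$.

If it does not, a separating hyperplane gives a nonconstant $u\in\mathcal H_r$ with $u\ge0$ on $\mathcal S$ and $\mathcal Lu=0$. Then $u(0,0)>0$ and $u(1/C,0)/u(0,0)=\lambda$, which contradicts Definition 1.

Hence there is a finitely supported probability measure $\nu$ on $\mathcal S$ with

$$\nu\{(0,0)\}\ge\lambda,\qquad\int h_k\,d\nu=C^{-k}\quad(k\le r).$$

**Step 2: Build the population.** Draw a type $(x,w)\sim\nu$ independently for each site. Put $v=1-\bar\mu^2w$, which lies in $(0,1]$ for large $K$. With independent standard normals $\zeta_j$ whose average is $\bar\zeta$, set

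$$\tau_{ij}=\bar\tau x+\sqrt{1-v}\,(\zeta_j-\bar\zeta),\qquad g_{ij}\sim N(0,v).$$

The site-average effect is exactly $\bar\tau x$, so Condition 2 holds. A site of type $(0,0)$ is null.

Given its type, the site's vector of differences is normal with mean $\bar\tau x\mathbf 1$ and covariance $I-(1-v)\mathbf 1\mathbf 1^\top/N$. So $X_i\sim N(\bar\mu x,v)$. The centered differences are independent of $X_i$ and have the same law as in the benchmark. Only $X_i$ is informative.

**Step 3: Compare with the benchmark.** Let $\phi$ be the standard normal density. Let $\phi_\delta$ be the benchmark density of $X_i$, and $\phi_\nu$ its density in Step 2.

For a standard normal $\zeta$ we have $h_k(x,w)=\mathbb E(x+\mathrm i\sqrt w\,\zeta)^k$. Thus $|h_k|\le A^k\sqrt{k!}$ on the support of $\nu$. Since $\phi_\nu\ge\lambda\phi$, Parseval's identity and (1) give

$$\int\frac{(\phi_\delta-\phi_\nu)^2}{\phi_\nu}\le\frac1\lambda\sum_{k>r}\frac{\bar\mu^{2k}}{k!}\Big(C^{-k}-\int h_k\,d\nu\Big)^2=O(\delta^{2r+2})=o(1/K).$$

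The $\chi^2$ divergence between the $K$-fold products therefore tends to zero, and so does their total variation distance.

**Step 4: Bound the error.** Since $v\le1$ and $v\to1$ uniformly over types, $\phi_\nu(y)/\phi(y)\le(1+o(1))e^{\bar\mu|y|}$. With probability tending to one, all $|X_i|\le\log K$. On that event every site has conditional probability at least $\lambda-o(1)$ of being null.

A procedure that satisfies Condition 1 and has detection probability $p$ thus obeys $\alpha\ge(\lambda-o(1))(p-o(1))$, uniformly over procedures. Let $\lambda\uparrow\lambda_r(C)$. ∎

### B.3 Proof of Theorem 2(b)

**Step 1: Define the procedure.** Put $m=\lfloor r/2\rfloor$. For small $\varepsilon\in(0,\alpha)$, let $\mathcal U_\varepsilon$ be the compact set of $u=\sum_{k\le r}c_kh_k$ with

$$c_0=u(0,0)=1,\qquad|c_k|\le1/\varepsilon,\qquad u\ge\varepsilon(1+w)^m\text{ on }\mathcal S.$$

The heat polynomial $u_0$ with boundary values $P_\pm=(1+t)^m$ is even in $x$, by uniqueness. It therefore lies in $\mathcal H_{2m}$, and (2) gives $u_0\ge(1+w)^m$. Adding a small multiple of $u_0$ to any candidate in Definition 1 and renormalizing shows that

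$$\min_{u\in\mathcal U_\varepsilon}u(1/C,0)\to\lambda_r(C)\qquad(\varepsilon\to0).\tag{3}$$

Let $e_k$ be the $k$th elementary symmetric polynomial, and define

$$F_{ik}=k!\,e_k\Big(\frac{D_{i1}}{N\bar\tau},\dots,\frac{D_{iN}}{N\bar\tau}\Big),\qquad\bar F_k=\frac1K\sum_iF_{ik},\qquad\hat\lambda=\varepsilon+\min_{u\in\mathcal U_\varepsilon}\sum_{k\le r}c_k\bar F_k .$$

Put $L=\log K$. If any $|D_{ij}|$ or $|X_i|$ exceeds $L$, let $S$ be empty. Otherwise let $S$ contain all sites. Apply the rule of Lemma 1 with $\eta=\varepsilon$.

For the analysis put $\Lambda=L/\bar\mu$ and $\iota=\Lambda/\sqrt N$. The hypotheses give $\Lambda\to\infty$, $\Lambda^{2r}/K\to0$ and $\iota\to0$.

**Step 2: Two algebraic bounds.** For $y\in\mathbb R^N$ let $p_l=\sum_jy_j^l$. Newton's identities say that

$$\sum_ke_k(y)z^k=\exp\Big(\sum_{l\ge1}(-1)^{l-1}p_lz^l/l\Big)$$

as formal series. Since $|p_l|\le p_2^{l/2}$ for $l\ge2$,

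$$|k!\,e_k(y)|\le A\big(|p_1|+\sqrt{p_2}\big)^k.\tag{4}$$

The terms involving only $p_1$ and $p_2$ sum to $h_k(p_1,p_2)$. Every other term has a factor $p_l$ with $l\ge3$, and at most $m$ factors with $l\ge2$. If $|p_1|\le1$ and $\max_j|y_j|\le\iota\le1$, then $|p_l|\le\iota p_2$ for $l\ge3$. In that case

$$|k!\,e_k(y)-h_k(p_1,p_2)|\le A\iota(1+p_2)^m\qquad(k\le r).\tag{5}$$

**Step 3: Sites with moderate outcomes.** Fix potential outcomes that satisfy Condition 2. Call a site *moderate* if $|\tau_{ij}|+|g_{ij}|\le L$ for all $j$. For such a site put $y_j=\tau_{ij}/(N\bar\tau)$ and $\tilde g_j=g_{ij}/(N\bar\tau)$. Then

$$|p_1|\le1,\qquad\max_j|y_j|\le\iota,\qquad p_2\le\Lambda^2,\qquad\sum_j\tilde g_j^2\le\Lambda^2 .$$

The coins are independent, so $\mathbb EF_{ik}=k!\,e_k(y)$. By (5), for all $u\in\mathcal U_\varepsilon$ and large $K$,

$$\sum_kc_k\,\mathbb EF_{ik}\ \ge\ (\varepsilon-A\iota/\varepsilon)(1+p_2)^m\ \ge\ 0 .$$

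At a null site $y=0$, and this sum equals one.

Expanding in orthogonal products of coins and using (4) gives

$$\operatorname{Var}F_{ik}=(k!)^2\sum_{1\le|J|\le k}\Big(\prod_{j\in J}\tilde g_j^2\Big)e_{k-|J|}(y_{J^c})^2\le A\Lambda^{2k}.$$

By Chebyshev's inequality, the moderate sites' contribution to $\bar F_k$ differs from its mean by $o_P(1)$, uniformly over potential outcomes.

**Step 4: The remaining sites.** Each other site shows some $|D_{ij}|>L$ with probability at least $1/2$, independently. If there are more than $\log_2(1/\alpha)$ such sites, then $S$ is nonempty with probability at most $\alpha$, and the FWER is controlled.

Otherwise there are boundedly many. When $S$ is nonempty, (4) gives $|F_{ik}|\le A\Lambda^k$, so they contribute $o(1)$ to $\bar F_k$. Combining this with Step 3, with probability $1-o(1)$ either $S$ is empty or $\hat\lambda$ is at least the share of nulls. The $o(1)$ is uniform over potential outcomes. Lemma 1 then gives Condition 1 for all large $K$.

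**Step 5: Power.** Because $N\le K^{O(1)}$, in the benchmark all sites are moderate and $S$ is nonempty with probability tending to one. There $y_j=1/(CN)$, so Step 3 gives $\bar F_k\to C^{-k}$ in probability. Thus

$$\hat\lambda\to\varepsilon+\min_{u\in\mathcal U_\varepsilon}u(1/C,0)$$

in probability. Given the data, the rule rejects with probability $\min\{1,(\alpha-\varepsilon)/\hat\lambda\}$ when $\hat\lambda>0$. Let $\varepsilon\to0$ and use (3). ∎

**Remark 2 (Relationship to prior work).** Moment matching by duality and the Hermite bound on $\chi^2$ follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Heat polynomials are classical (Rosenbloom and Widder 1959). What is added here is the exact embedding of the unknown variance in a randomized experiment, together with a matching procedure that is valid under randomization.

## C The Cube Law

**Intuition.** Lemma 2 turns Definition 1 into a question about nonnegative polynomials in the exit time. We find how early an exit such a polynomial can emphasize.

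### C.1 The exit density

Let $f(d,t)$ be the density of $T$ on the event that the motion leaves through the endpoint at distance $d\in(0,2)$ from its start. It is positive and smooth. With $\kappa=\pi^2/8$, it has the classical expansions (see Karatzas and Shreve 1991, §2.8; the second follows from the first by Poisson summation)

$$f(d,t)=\sum_{k\in\mathbb Z}\frac{d+4k}{\sqrt{2\pi t^3}}\,e^{-(d+4k)^2/(2t)}=\frac\pi4\sum_{k\ge1}k\sin\frac{k\pi d}2\,e^{-k^2\kappa t}.$$

For $d\in[1/2,3/2]$, the term $k=0$ dominates the first series as $t\to0$. The term $k=1$ dominates the second as $t\to\infty$. In both cases the other terms and their $d$-derivatives are exponentially smaller. Using compactness for intermediate $t$, we obtain, uniformly over these $d$ and all $t>0$,

$$f(d,t)\asymp(1+t^{-3/2})\,e^{-\kappa t-d^2/(2t)},\qquad\Big|\partial_d\log f(d,t)+\frac dt\Big|\le A.\tag{6}$$

For a nonzero polynomial $P\ge0$ on $[0,\infty)$, define

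$$I_P(d)=\int_0^\infty P(t)f(d,t)\,dt,\qquad J_P(d)=\frac1{I_P(d)}\int_0^\infty\frac{P(t)f(d,t)}t\,dt .$$

**Lemma 3 (Earliest exits).** *As $n\to\infty$, uniformly in $d\in[1,3/2]$,*

$$\sup_{\deg P\le2n}J_P(d)=(1+o(1))\,(8\pi^2n)^{1/3}d^{-4/3}.$$

*Proof.* Put $s=d^2/2$ and $V(t)=\kappa t+s/t$. Fix $\varepsilon\in(0,1/2)$ and take $n$ large.

**Step 1: An explicit equilibrium measure.** Let $\gamma$ be the positive root of $\kappa^2\gamma^3/s-s/\gamma=2n$, and put $\omega=\kappa\gamma^3/s$. For large $n$ we have $\omega>\gamma$, so there are $0<a<b$ with $(a+b)/2=\omega$ and $\sqrt{ab}=\gamma$. They satisfy

$$b\sim\frac{4n}\kappa,\qquad\frac1a\sim\Big(\frac{16\kappa n}{s^2}\Big)^{1/3}=(8\pi^2n)^{1/3}d^{-4/3}.$$

We must show that the supremum is $(1+o(1))/a$.

Let $R(z)=\sqrt{(z-a)(z-b)}$ be analytic off $[a,b]$, with $R(z)\sim z$ at infinity. Put

$$M(z)=\frac\kappa z+\frac s{\gamma z^2},\qquad G=\tfrac12(V'-MR).$$

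Near zero, $R(z)=-\gamma+\omega z/\gamma+O(z^2)$, so $G$ has no pole there. At infinity, $G(z)=n/z+O(z^{-2})$. By Cauchy's formula, $G(z)=\int(z-y)^{-1}d\rho(y)$, where

$$d\rho(y)=\frac1{2\pi}M(y)\sqrt{(b-y)(y-a)}\,dy\quad\text{on }[a,b]$$

is a positive measure of mass $n$.

Define the continuous function

$$U(z)=2\int\log|z-y|\,d\rho(y)-\operatorname{Re}V(z)\qquad(z\ne0).$$

Off $[a,b]$ it is locally the real part of an analytic function with derivative $-MR$. The boundary values of $R$ on $[a,b]$ are imaginary, so $U$ equals a constant $U_0$ there. We record three further properties.

*(i)* On $(0,a)$, $U'(t)\ge st^{-2}\sqrt{(1-t/a)(1-t/b)}$. This is at least $s\varepsilon/(2t^2)$ for $t\le(1-\varepsilon/2)a$. Integrating, and using $s\ge1/2$,

$$U(t)\le U_0-\frac{\varepsilon^2}{8t}\qquad\big(0<t\le(1-\varepsilon)a\big).$$

*(ii)* $U$ decreases on $(b,\infty)$, with $U'\le-\kappa/2$ beyond $2b$. Hence $\int_a^\infty e^{U-U_0}\,dt\le An$.

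*(iii)* Within distance $a/2$ of $[a,b]$ we have $|MR|\le Ab/a^2\le n^2$. So $\rho$ has density at most $n^2$, and $|U-U_0|\le1$ within distance $n^{-2}$ of $[a,b]$.

**Step 2: No polynomial reaches much below $a$.** Let $\deg P\le2n$, scaled so that $\max_{[a,b]}Pe^{-V}=1$. The function

$$\log|P(z)|-2\int\log|z-y|\,d\rho(y)$$

is subharmonic off $[a,b]$, bounded above near infinity, and at most $-U_0$ on $[a,b]$. The maximum principle gives

$$|P(z)e^{-V(z)}|\le e^{U(z)-U_0}\qquad(z\ne0).$$

By (iii) and Cauchy's estimate, the derivative of $Pe^{-V}$ is at most $en^2$ in absolute value on $[a,b]$. Therefore $\int_a^bPe^{-V}\,dt\ge1/(An^2)$, and (6) gives $I_P(d)\ge1/(An^2)$. By (i) and (6),

$$J_P(d)\le\frac1{(1-\varepsilon)a}+An^2\int_0^at^{-5/2}e^{-\varepsilon^2/(8t)}\,dt=\frac1{(1-\varepsilon)a}+o(1),$$

because $1/a\asymp n^{1/3}$.

**Step 3: Some polynomial reaches $a$.** Choose $a=t_0<\dots<t_n=b$ so that each cell $[t_{j-1},t_j]$ has $\rho$-mass one. Put $Q(t)=\prod_{j=1}^n(t-t_j)$.

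For $t\le a$, the point $t_j$ is the farthest point of cell $j$ from $t$. Hence

$$Q(t)^2e^{-V(t)}\ge e^{U(t)}\qquad(0<t\le a).\tag{7}$$

We also have

$$Q(t)^2e^{-V(t)}\le n^Ae^{U(t)}\qquad(t>a).\tag{8}$$

To see this, let $t\in(t_{i-1},t_i]$. For $j<i$, bound $\log|t-t_j|$ by the integral of $\log|t-y|$ over cell $j$. For $i\le j<n$, use cell $j+1$. This leaves the term $\log|t-t_n|\le\log b$ and the integral over cell $i$. That integral is at least $-\log(2n^2)-1$, by the density bound in (iii). For $t>b$, use cell $j$ for every $j$.

Now put $q=\lceil\log^2n\rceil$ and

$$P(t)=\prod_{j>q}(t-t_j)^2.$$

The density of $\rho$ is at least $s(2\pi y^2)^{-1}\sqrt{(y/a-1)(1-y/b)}$. For fixed $\varepsilon$, the interval $[a,(1+\varepsilon)a]$ therefore has mass at least of order $n^{1/3}$. So $t_q\le(1+\varepsilon)a$.

Each of $t_1,\dots,t_q$ is then within $2\varepsilon a$ of every $t\in[a-n^{-2},a]$. By (6), (7) and (iii),

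$$I_P(d)\ge A^{-1}n^{-2}e^{U_0}(2\varepsilon a)^{-2q}.$$

Each is also at distance at least $4\varepsilon a$ from every $t\ge(1+5\varepsilon)a$. By (6), (8) and (ii),

$$\int_{(1+5\varepsilon)a}^\infty P(t)f(d,t)\,dt\le n^Ae^{U_0}(4\varepsilon a)^{-2q}.$$

This integral is at most a fraction $n^A4^{-q}\to0$ of $I_P(d)$. Hence $J_P(d)\ge(1-o(1))/((1+5\varepsilon)a)$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

### C.2 Proof of Theorem 3

By Lemma 2, a nonnegative $u\in\mathcal H_r$ satisfies

$$u(x,0)=I_{P_-}(1+x)+I_{P_+}(1-x),\tag{9}$$

with the convention $I_0=0$. The bounds (6) justify differentiating under the integral. They give

$$|(\log I_P)'(d)+dJ_P(d)|\le A\qquad(1/2\le d\le3/2).\tag{10}$$

Put $\Gamma=(2\pi^2r)^{1/3}$ and $d_1=1+1/C$.

**Step 1: The upper bound.** Apply Lemma 3 with $n=\lceil r/4\rceil$. It gives $dJ_{P_-}(d)\le(1+o(1))\Gamma$ on $[1,3/2]$. By (10),

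$$I_{P_-}(d_1)\ge e^{-(1+o(1))\Gamma/C}I_{P_-}(1).$$

Since $J_{P_+}\ge0$, (10) also gives $I_{P_+}(1-1/C)\ge e^{-A/C}I_{P_+}(1)$. Adding these in (9) yields

$$u(1/C,0)\ge e^{-(1+o(1))\Gamma/C}u(0,0),$$

uniformly in $u$ and $C\ge2$.

**Step 2: The lower bound.** Apply Lemma 3 with $n=\lfloor(r-1)/4\rfloor$ to choose $P$ with $J_P(d_1)\ge(1-o(1))\Gamma d_1^{-4/3}$. Lemma 2 gives a nonnegative $u\in\mathcal H_{4n+1}\subseteq\mathcal H_r$ with $P_-=P$ and $P_+=0$.

Apply Jensen's inequality under the density $P(t)f(d_1,t)/I_P(d_1)$. With the second bound in (6), this gives

$$\log\frac{u(0,0)}{u(1/C,0)}=\log\frac{I_P(1)}{I_P(d_1)}\ge\frac{d_1^2-1}2J_P(d_1)-\frac AC .$$

Since $(d_1+1)/2\ge d_1^{1/3}$,

$$\frac{d_1^2-1}2\,d_1^{-4/3}\ge\frac{d_1-1}{d_1}=\frac1{C+1}.$$

The term $A/C$ is $o(\Gamma/(C+1))$ uniformly in $C\ge2$, so the lower bound follows.

**Step 3: The first three values.** For $r=3$, the nonnegative boundary pairs are generated by $(1,0)$, $(0,1)$, $(t,0)$ and $(0,t)$. The corresponding functions $u(x,0)/u(0,0)$ are

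$$1-x,\qquad1+x,\qquad(1-x^2)(1-x/3),\qquad(1-x^2)(1+x/3).$$

The last two come from solving $u''=-(1\mp x)$ with $u(\pm1)=0$. On $(0,1)$ the smallest of the four is $1-x$, which already belongs to $\mathcal H_1$. Hence $\lambda_1=\lambda_2=\lambda_3=1-1/C$. ∎

**Proof of Corollary 1.** Theorem 3 gives $\lambda_r(C)\to0$ and $\lambda_3(C)\ge1/2>\alpha$, so $4\le r^*<\infty$. For the two limits, apply Theorem 2(b) with $r=r^*$ and Theorem 2(a) with $r=r^*-1$.

Since $\lambda_r$ is nonincreasing in $r$, Theorem 3 shows that $C\log(1/\lambda_r(C))$ is bounded over $C\ge2$ for each fixed $r$. So $r^*\to\infty$ when $C\log(1/\alpha)\to\infty$. Now apply Theorem 3 to both sides of $\lambda_{r^*}\le\alpha<\lambda_{r^*-1}$. ∎

**Remark 3 (Relationship to prior work).** Lemma 3 uses standard weighted potential theory (Saff and Totik 1997). Weights of the form $e^{-\kappa t-s/t}$ are studied in random matrix theory (Chen and Its 2010), and we do not claim their equilibrium measure as new. The full argument is included because we need it for the exit density, uniformly in $d$. To our knowledge, Theorem 3 and its consequence for multiple testing are new.

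## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Annals of Statistics* 43.

Bowers, J., Kim, D. and Chen, N. (2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068, with the correction notice of August 2026.

Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. *ICML*. arXiv:2002.07297.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics* 47.

Chen, Y. and Its, A. (2010). Painlevé III and a singular linear statistics in Hermitian random matrix ensembles, I. *Journal of Approximation Theory* 162.

Dubey, P. and Huo, X. (2026). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.

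Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Annals of Statistics* 32.

Goeman, J. J. and Finos, L. (2012). The inheritance procedure: multiple testing of tree-structured hypotheses. *Statistical Applications in Genetics and Molecular Biology* 11.

Imai, K. (2008). Variance identification and efficiency analysis in randomized experiments under the matched-pair design. *Statistics in Medicine* 27.

Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.

Kline, P. and Walters, C. (2019). Audits as evidence: experiments, ensembles, and enforcement. arXiv:1907.06622.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Meinshausen, N. (2008). Hierarchical testing of variable importance. *Biometrika* 95.

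Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statistical Science* 5 (1990).

Rosenbloom, P. C. and Widder, D. V. (1959). Expansions in terms of heat polynomials and associated functions. *Transactions of the American Mathematical Society* 92.

Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *Journal of the Royal Statistical Society B* 84.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
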